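# Optimal worst-case linear rates of generalized asymmetric forward-backward-adjoint algorithms for ill-conditioned saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized asymmetric forward-backward-adjoint algorithm (G-AFBA) of Bai, Chen, Yu and Zhang uses two crossing correction steps to admit larger stepsizes than the Chambolle-Pock method. We determine how much worst-case speed this can gain, over all fixed parameters $\alpha,\mu\in[0,1]$ and all fixed stepsizes, as the inverse condition number $\varepsilon$ tends to zero. Under metric subregularity, the best linear convergence factor is $1-(2/3+o(1))\varepsilon^2$. The Chambolle-Pock method approaches this constant, and every other member of the family is strictly slower. For strongly convex-strongly concave problems, we find the exact leading term of the factor throughout the published convergence region of G-AFBA. It shows that the corrections reduce the effective primal stepsize. The best factor over all parameters is then $1-(\sqrt{(5-\sqrt5)/2}+o(1))\varepsilon$, a gain of about $1.8\%$ over the Chambolle-Pock method. We also give lower bounds for adaptive parameter rules and for the ergodic gap.

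**Keywords:** Saddle-point problem, asymmetric forward-backward-adjoint algorithm, lower bound, linear convergence, metric subregularity

**AMS subject classifications.** 65K10, 65Y20, 90C25, 90C47

## 1 Introduction

We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are Euclidean spaces, $f,g$ are proper closed convex functions, and $K$ is linear. The set $\Omega^*$ of saddle points is assumed to be nonempty. Bai, Chen, Yu and Zhang [1] proposed the iteration

$$\text{(G-AFBA)}\quad\begin{cases}\widetilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^\top y^k),\\ \widetilde y^k=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K[\widetilde x^k+\alpha(\widetilde x^k-x^k)]\big),\\ x^{k+1}=\widetilde x^k-a\tau K^\top(\widetilde y^k-y^k),\\ y^{k+1}=\widetilde y^k+b\sigma K(\widetilde x^k-x^k),\end{cases}\tag{1.2}$$

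where $\alpha,\mu\in[0,1]$, $\tau,\sigma>0$, $a=(1-\alpha)\mu$ and $b=(1-\alpha)(1-\mu)$. Thus $\alpha+a+b=1$. Put $L=\|K\|^2$ and $t=\tau\sigma L$. With the square root cleared, their convergence condition [1, (1.9)] reads

$$(\alpha+a^2+ab+b^2)t+\alpha ab\,t^2<1.\tag{1.3}$$

For $(\alpha,\mu)=(1/3,1/2)$ it allows $t<6\sqrt3-9\approx1.392$. Larger stepsizes are sought in order to reduce the number of iterations. We ask how large that reduction can be in the worst case, however far (1.3) may be relaxed.

### 1.1 Notation

We write $u=(x;y)$ and $\mathcal A(u)=(\partial f(x)+K^\top y;\ \partial g(y)-Kx)$. The indicator function of a set $B$ is $\iota_B$, and $\|u\|_H^2=\langle u,Hu\rangle$. The parameters are collected in $\pi=(\alpha,\mu,\tau,\sigma)$.

Dividing $\mathcal L$ by a positive constant and multiplying both stepsizes by it leaves (1.2) unchanged. We therefore assume $\|K\|\le1$ and put $t=\tau\sigma$. For $\varepsilon\in(0,1)$ we consider two classes of problems, in arbitrary finite dimensions.

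- $\mathcal C_\varepsilon$ consists of the metrically subregular problems for which every saddle point has a neighborhood where
$$\varepsilon\operatorname{dist}(u,\Omega^*)\le\operatorname{dist}(0,\mathcal A(u)).\tag{1.4}$$
This is the scale-invariant form of the calmness condition in [1]; see Remark 3.1.
- $\mathcal S_\varepsilon$ consists of the problems where $f$ and $g$ are $\varepsilon$-strongly convex. General moduli $m_f,m_g$ reduce to this case by rescaling $x$ and $y$, with $\varepsilon=\sqrt{m_fm_g/L}$.

The worst-case convergence factor on a class $\mathcal P$ is

$$\varrho(\pi,\mathcal P)=\sup\ \limsup_{k\to\infty}\operatorname{dist}(u^k,\Omega^*)^{1/k},$$

where the supremum runs over all problems in $\mathcal P$ and all starting points. The symbols $O$ and $o$ refer to $\varepsilon\to0$.

### 1.2 Related work

For $\alpha=1$, (1.2) is the Chambolle-Pock method [4]. For $(\alpha,\mu)=(0,1)$ it is the same method with the two variables exchanged. We call both cases CP-PPA. The original condition $t<1$ has been relaxed to $t<4/3$, which is sharp [2, 11].

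The case $\mu=0$ is the method GCP-PPA of He, Ma, Xu and Yuan [7], and the case $\alpha=0$ is called G1-AFBA in [1]. Corrections of this type also appear in the framework of Latafat and Patrinos [9].

Linear convergence of G-AFBA under calmness is proved in [1, Theorem 3.4]. That estimate degenerates at the boundary of (1.3), and no lower bound accompanies it. For CP-PPA under metric subregularity, Lu and Yang [12] obtained the complexity order $\varepsilon^{-2}$ for $t<1$, with a lower bound that matches up to a constant factor. Jiang [8] treated the whole range $t<4/3$ for semidefinite programs, including asymptotic rates of individual instances. Contraction factors of CP-PPA under strong convexity are given by Dirren et al. [5].

The stepsize enlargements in [1, 7] are constant factors, so bounds of the right order cannot tell whether they help. We know of no earlier determination of the leading constants for this family.

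### 1.3 Main results and contribution

Define

$$h=\frac{1+bt}{1+abt}\ge1,\qquad\Gamma=\min\{\Gamma_1,\Gamma_2\},$$

where, for $t\le2$,

$$\Gamma_1=t\,\frac{1-2\alpha at-abt}{(1-\alpha at)^2},\qquad \Gamma_2=\frac{t(1+abt)^2}{(1+bt)(1-\alpha at)}\Big(\frac4{1+abt}-\frac1{1+bt}-\frac1{1-\alpha at}-1\Big).$$

**(I) No gain under metric subregularity.** Every fixed $\pi$ either has $\varrho(\pi,\mathcal C_\varepsilon)\ge1$ for all $\varepsilon$, or satisfies

$$\varrho(\pi,\mathcal C_\varepsilon)\ge1-\tfrac12\Gamma\varepsilon^2-O(\varepsilon^3),\qquad\Gamma\le\min\{t,\,4-2t\}.$$

CP-PPA with $\tau=\sigma$ and $t<4/3$ attains this bound with $\Gamma=t$. Hence any use of the corrections to exceed $t=4/3$ makes the worst case slower than that of well-tuned CP-PPA (Theorems 3.2, 4.2 and 5.1).

**(II) The exact rate under strong convexity.** Under (1.3), and on some larger regions,

$$\varrho(\pi,\mathcal S_\varepsilon)=1-\varepsilon\min\{\tau/h,\sigma\}+O(\varepsilon^2).$$

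The effective primal stepsize is therefore $\tau/h$. For a given $t$, the best coefficient is $\sqrt{t/h}$, obtained with $\tau=h\sigma$ (Theorem 4.1).

**(III) The largest possible gain under strong convexity.** Over all parameters, the best coefficient is $\sqrt{(5-\sqrt5)/2}\approx1.176$. For CP-PPA it is $\sqrt{4/3}\approx1.155$ (Theorem 5.2).

| Method | $(\alpha,\mu)$ | $t$ | $\Gamma$ | $\sqrt{t/h}$ |
|---|---|---|---|---|
| CP-PPA [4] | $\alpha=1$ | $1$ | 1 | 1 |
| CP-PPA [2, 11] | $\alpha=1$ | $4/3$ | 1.333 | 1.155 |
| GCP-PPA [7] | $(1/2,0)$ | $4/3$ | 1.120 | 0.894 |
| G1-AFBA [1] | $(0,1/2)$ | $4/3$ | 0.569 | 1.033 |
| G-AFBA [1] | $(1/3,1/2)$ | $6\sqrt3-9$ | 0.897 | 1.048 |

Table 1: Rate constants as $t$ increases to the published bound. Larger is faster.

Near their largest stepsizes, both settings used in the deterministic experiments of [1] are thus slower on $\mathcal C_\varepsilon$ than CP-PPA with $\tau=\sigma$ near $1$. On $\mathcal S_\varepsilon$, every GCP-PPA with $\alpha<1$ that satisfies (1.3) is slower than this classical setting, since then $t/h<1/(1+b^2)$.

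These are worst-case statements, and they do not exclude gains on particular data. Outside CP-PPA we prove that $\Gamma$ bounds the speed from above, but not that it is attained.

### 1.4 Organization of the paper

Section 2 collects identities and matrix inequalities. Section 3 constructs the slow examples, and Section 4 proves matching upper bounds. Section 5 optimizes over all parameters. Section 6 treats adaptive rules and the ergodic gap.

## 2 Preliminaries

### 2.1 Reformulation of the iteration

In the *scaled variables* $x/\sqrt\tau$ and $y/\sqrt\sigma$, both stepsizes equal $1$ and $\|K\|^2\le t$. We use these variables in this section and in the proofs of Section 4. Following [1], put

$$Q=\begin{bmatrix}\mathbf I&-K^\top\\-\alpha K&\mathbf I\end{bmatrix},\qquad N=\begin{bmatrix}\mathbf 0&-aK^\top\\ bK&\mathbf 0\end{bmatrix},\qquad M=\mathbf I+N,$$

and $H=QM^{-1}$, $G=Q+Q^\top-M^\top HM$. We also need

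$$S=\begin{bmatrix}\mathbf 0&K^\top\\K&\mathbf 0\end{bmatrix}.$$

With $e^k=u^k-\widetilde u^k$, the iteration (1.2) becomes

$$d^k:=Qe^k\in\mathcal A(\widetilde u^k),\qquad u^{k+1}=u^k-Me^k.\tag{2.1}$$

The matrix $H$ is symmetric, by (2.4) below. Expanding the square gives, for all $v$ and $e$,

$$\|v\|_H^2-\|v-Me\|_H^2=2\langle Qe,v-e\rangle+\langle e,Ge\rangle.\tag{2.2}$$

The next lemma uses the monotonicity of $\partial f$ and $\partial g$ separately. It will allow us to remove multiples of $S$ from $H$ and $G$ at a cost of lower order.

**Lemma 2.1** *If $d\in\mathcal A(u)$ and $d'\in\mathcal A(u')$, then*

$$|\langle u-u',S(u-u')\rangle|\le2\|d-d'\|\,\|u-u'\|.\tag{2.3}$$

*Proof.* The two monotonicity inequalities are

$$-\langle d_y-d_y',y-y'\rangle\le\langle K(x-x'),y-y'\rangle\le\langle d_x-d_x',x-x'\rangle.$$

The middle term equals $\frac12\langle u-u',S(u-u')\rangle$. □

### 2.2 Some matrices and properties

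A singular value decomposition of $K$ splits the above matrices into $2\times2$ blocks, one for each singular value $s$. Unpaired coordinates give principal submatrices of the block with $s=0$. Writing $r=s^2\in[0,t]$, the blocks of $H$ and $G$ are

$$H(s)=\frac1{1+abr}\begin{bmatrix}1+br&-(1-a)s\\-(1-a)s&1-\alpha ar\end{bmatrix},\qquad G(s)=\begin{bmatrix}1+\alpha br&-(1-a)s\\-(1-a)s&1-ar\end{bmatrix}.\tag{2.4}$$

Since $\det H(s)=(1-\alpha r)/(1+abr)$, we have $H\succ0$ whenever $\alpha t<1$.

**Proposition 2.1** *For all parameters, $H+\frac{1-a}{1+abt}S\preceq\operatorname{diag}(h\mathbf I,\mathbf I)$.*

*Proof.* Put $\omega=b(t-r)/(1+abt)\ge0$. A block of the right side minus the left side equals

$$\frac{1-a}{1+abr}\begin{bmatrix}\omega&as\omega\\ as\omega&ar\end{bmatrix}.$$

The bracketed matrix has nonnegative diagonal entries and determinant $ar\omega(1-a\omega)$. This is nonnegative because $a\omega<1$. □

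The optimal parameters lie outside (1.3), so we need a weaker condition. For $\kappa\in[0,1/4]$ define

$$\Psi(X,X',Y)=\langle(X;Y),G(X;Y)\rangle+2\kappa\big\langle X-X'-K^\top(Y+bKX),\ X'-aK^\top Y\big\rangle.$$

The restrictions of $\Psi$ to $X'=X$ and to $X'=-X$ have the symmetric blocks

$$G_+(s)=\begin{bmatrix}1+(\alpha-2\kappa)br&-s[1-a+\kappa(1-abr)]\\ *&1-(1-2\kappa)ar\end{bmatrix},$$

$$G_-(s)=\begin{bmatrix}1-4\kappa+(\alpha+2\kappa)br&-s[1-a+\kappa(2a-1-abr)]\\ *&1-(1-2\kappa)ar\end{bmatrix}.$$

Note that $G_+(s)$ is the block of $G-\kappa M^\top SM$.

**Condition (A).** We have $\alpha t<1$ and $abt<1$, and there is a $\kappa\in[0,1/4]$ such that $G_\pm(s)\succ0$ for all $s\in[0,\sqrt t]$.

**Proposition 2.2** *Condition (A) holds in each of the following cases:*

*(i) the parameters satisfy (1.3);*

*(ii) $(\alpha,\mu)=(0,1)$ and $t<4/3$;*

*(iii) $\alpha=0$, $\mu=\mu_*:=(5\sqrt5-2)/11$ and $t<t_*:=(3\sqrt5-1)/4$.*

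*Proof.* In each case $\alpha t<1$ and $abt<1$ are immediate.

(i) Take $\kappa=0$. Then $G_\pm=G$, whose first diagonal entry is positive. Moreover,

$$\det G(s)=1-(\alpha+a^2+ab+b^2)r-\alpha abr^2>0.$$

(ii) Take $\kappa=1/6$. Then $G_+\succeq G_-$. The first diagonal entry of $G_-$ is $1/3$, and $\det G_-=1/3-r/4>0$.

(iii) Take $\kappa=(21-3\sqrt5)/88$. We have $at_*=(7-\sqrt5)/4$ and $bt_*=\sqrt5-2$. At $r=t_*$ this gives

$$G_-=\begin{bmatrix}(3\sqrt5-5)/4&-s(7\sqrt5-5)/44\\ *&(15+\sqrt5)/88\end{bmatrix}.$$

The product of the diagonal entries and the square of the off-diagonal entry both equal $(10\sqrt5-15)/88$. Hence $\det G_-=0$ at $r=t_*$. For general $r$,

$$\det G_-=(0.350\ldots+0.053\ldots r)(1-0.563\ldots r)-r\,(0.274\ldots-0.022\ldots r)^2.$$

On $[0,t_*]\subset[0,1.43]$ the first product strictly decreases and the subtracted term increases. As the first diagonal entry is positive, $G_-\succ0$ for $r<t_*$.

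On the same interval, the diagonal entries of $G_+$ exceed $0.92$ and $0.19$. The square of its off-diagonal entry is at most $1.43\cdot0.33^2<0.16$. Hence $G_+\succ0$. □

## 3 Lower bounds

In all examples of this section, the origin is the only saddle point and (1.2) is a linear iteration. Its spectral radius is then a lower bound for $\varrho$.

### 3.1 Scalar problems

For $r\ge0$ define

$$\begin{aligned}\phi_{11}(\zeta)&=\zeta^2-2(1-r)\zeta+1-r+abr^2,&\phi_{10}(\zeta)&=(\zeta-1)(\zeta+br),\\ \phi_{01}(\zeta)&=(\zeta-1)(\zeta-\alpha ar),&\phi_{00}(\zeta)&=\zeta^2+abr.\end{aligned}$$

**Lemma 3.1** *Let $\mathcal X=\mathcal Y=\mathbb R$, and let $\operatorname{prox}_{\tau f}$ and $\operatorname{prox}_{\sigma g}$ be multiplication by $p$ and $q$. With $r=tK^2$, the characteristic polynomial of (1.2) is*

$$pq\,\phi_{11}+p(1-q)\phi_{10}+(1-p)q\,\phi_{01}+(1-p)(1-q)\phi_{00}.\tag{3.1}$$

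*Proof.* For fixed $q$, the iteration matrix is a constant matrix plus $p$ times a matrix of rank at most one. Its characteristic polynomial is therefore affine in $p$, and likewise in $q$. Let $s=\sqrt tK$. In scaled variables, the matrices for $(p,q)=(1,1),(1,0),(0,1),(0,0)$ are

$$\begin{bmatrix}1-ar&-s+a(1+\alpha)rs\\ s&1-(2-a)r\end{bmatrix},\quad\begin{bmatrix}1&-(1-a)s\\0&-br\end{bmatrix},\quad\begin{bmatrix}\alpha ar&0\\-(1-a)s&1\end{bmatrix},\quad\begin{bmatrix}0&as\\-bs&0\end{bmatrix}.$$

Their characteristic polynomials are the four $\phi_{ij}$. □

The choices $f=0$, $f=\frac\varepsilon2x^2$ and $f=\iota_{\{0\}}$ give $p=1$, $p=1/(1+\tau\varepsilon)$ and $p=0$, respectively. The same holds for $g$ and $q$, with $\sigma$ in place of $\tau$.

**Theorem 3.1** *For every $\pi$,*

$$\varrho(\pi,\mathcal S_\varepsilon)\ge1-\varepsilon\min\{\tau/h,\sigma\}-O(\varepsilon^2).$$

*The remainder is uniform over bounded sets of parameters.*

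*Proof.* Take $f=\frac\varepsilon2x^2$. With $K=0$ and $g=\frac\varepsilon2y^2$, the eigenvalues are $1/(1+\tau\varepsilon)$ and $1/(1+\sigma\varepsilon)$. With $K=1$ and $g=\iota_{\{0\}}$, they are the roots of

$$(\zeta-1)(\zeta+bt)+\tau\varepsilon(\zeta^2+abt).$$

At $\varepsilon=0$ the root $1$ is simple. By the implicit function theorem it moves to $1-\tau\varepsilon/h+O(\varepsilon^2)$, uniformly over bounded parameters. □

### 3.2 Metrically subregular problems

Let $\mathcal X=\mathbb R^2$, $v=(\varepsilon,\sqrt{1-\varepsilon^2})^\top$, $f=\iota_{\mathbb Rv}$ and $g=\iota_{\mathbb Rw}$. We use two choices of the remaining data:

- **(E1)** $\mathcal Y=\mathbb R$, $K=(1,0)$ and $w=1$, so that $g=0$;
- **(E2)** $\mathcal Y=\mathbb R^2$, $K=\mathbf I$ and $w=(1,0)^\top$.

In both cases $\|K\|=1$ and $\langle Kv,w\rangle=\varepsilon$. Hence $\operatorname{dist}(0,\mathcal A(u))=\varepsilon\|u\|$ on the domain of $\mathcal A$, and both problems belong to $\mathcal C_\varepsilon$. Problem (E2) is a saddle-point form of the two-subspace example known from Douglas-Rachford splitting [3].

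**Lemma 3.2** *With $r=t$, the characteristic polynomials of (1.2) on (E1) and (E2) are, respectively,*

$$(1-\varepsilon^2)(\zeta-1)\phi_{01}+\varepsilon^2\zeta\phi_{11}\qquad\text{and}\qquad(1-\varepsilon^2)\phi_{10}\phi_{01}+\varepsilon^2\phi_{00}\phi_{11}.\tag{3.2}$$

*Proof.* Use scaled variables, and put $E=\operatorname{diag}(v,w)$ and $J=\begin{bmatrix}\mathbf 0&K^\top\\-K&\mathbf 0\end{bmatrix}$. By (2.1), the predictor is $\widetilde u=E\xi$, where

$$B\xi=E^\top Qu,\qquad B=E^\top(Q+J)E.$$

The $2\times2$ matrix $B$ is triangular with unit diagonal. The iteration matrix is $-N+MEB^{-1}E^\top Q$. By the Schur determinant formula, for large $|\zeta|$ its characteristic polynomial equals

$$\det(\zeta\mathbf I+N)\,\det(E^\top ZE),\qquad Z=Q+J-Q(\zeta\mathbf I+N)^{-1}M.$$

The four blocks of $Z$ are diagonal, possibly rectangular, and independent of $\varepsilon$. So the first diagonal entry of $E^\top ZE$ is affine in $\varepsilon^2$, the second is constant, and the off-diagonal entries are multiples of $\varepsilon$. The characteristic polynomial is therefore affine in $\varepsilon^2$.

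At $\varepsilon=0$ and $\varepsilon=1$ the problem splits along the coordinates. Lemma 3.1 gives the values in (3.2), where the unpaired coordinate of (E1) contributes $\zeta-1$ and $\zeta$, respectively. □

**Theorem 3.2** *If $\varrho(\pi,\mathcal C_\varepsilon)<1$ for some $\varepsilon$, then*

$$t\le2\qquad\text{and}\qquad4-3t+abt^2\ge0.\tag{3.3}$$

*Under (3.3) we have*

$$\varrho(\pi,\mathcal C_\varepsilon)\ge1-\tfrac12\Gamma\varepsilon^2-O(\varepsilon^3),\tag{3.4}$$

*with a remainder that is uniform over $1\le t\le2$, and*

$$\Gamma\le t-abt^2-t(\alpha at)^2\le\min\{t,4-2t\}.\tag{3.5}$$

*Proof.* The scalar problem $f=g=0$, $K=1$ lies in $\mathcal C_\varepsilon$. If both roots of $\phi_{11}$ lie in the open unit disc, then $\phi_{11}(0)<1$ and $\phi_{11}(-1)>0$. That is, $abt<1$ and $4-3t+abt^2>0$. Together these give $t<2$, which proves (3.3).

Now assume (3.3). Then $\alpha at\le1/2$, because $\alpha a\le1/4$. Put $\delta=\varepsilon/\sqrt{1-\varepsilon^2}$. Near $\zeta=1$, the roots of the polynomials (3.2) are the solutions of $(\zeta-1)^2=-\delta^2\psi_j(\zeta)$, where

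$$\psi_1=\frac{\zeta\,\phi_{11}}{\zeta-\alpha at},\qquad\psi_2=\frac{\phi_{00}\phi_{11}}{(\zeta+bt)(\zeta-\alpha at)}.$$

Both functions are analytic near $1$ and positive at $1$. The implicit function theorem, applied to $\zeta=1+i\delta\sqrt{\psi_j(\zeta)}$, gives a root

$$\zeta=1+i\delta\sqrt{\psi_j(1)}-\tfrac12\delta^2\psi_j'(1)+O(\delta^3).$$

Hence

$$|\zeta|^2=1-\big[\psi_j'(1)-\psi_j(1)\big]\varepsilon^2+O(\varepsilon^3),$$

uniformly on the compact set $\alpha,\mu\in[0,1]$, $t\in[1,2]$. We have $\phi_{11}(1)=t(1+abt)$ and $\phi_{11}'(1)=2t$. Logarithmic differentiation then yields $\psi_j'(1)-\psi_j(1)=\Gamma_j$, which proves (3.4).

Finally,

$$\Gamma_1=t\Big(1-\frac{abt+(\alpha at)^2}{(1-\alpha at)^2}\Big)\le t-abt^2-t(\alpha at)^2.$$

Since $abt^2\ge\max\{0,3t-4\}$, this gives (3.5). □

**Remark 3.1** The calmness condition in [1, (3.23)] is $\operatorname{dist}(u,\Omega^*)\le\theta\|R(u)\|$, where

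$$R(u)=\big(x-\operatorname{prox}_f(x-K^\top y);\ y-\operatorname{prox}_g(y+Kx)\big).$$

Since $\|R(u)\|\le\operatorname{dist}(0,\mathcal A(u))$, it implies (1.4) after normalization, with $\varepsilon=1/(\theta\sqrt L)$.

Conversely, multiply $K$ in (E1) or (E2) by $\lambda>0$, so that $\sqrt L=\lambda$. Split $u=u_\parallel+u_\perp$ along the domain of $\mathcal A$ and its orthogonal complement. Then $\|R(u)\|\ge\|u_\perp\|$ and $\|R(u)\|\ge\lambda(\varepsilon\|u_\parallel\|-\|u_\perp\|)$. So calmness holds with $\theta\sqrt L=(1+2\lambda)/\varepsilon$. As $\lambda$ may be arbitrarily small, the examples give the same constants in terms of $\theta\sqrt L$.

## 4 Convergence analysis

Throughout this section, $c$ and $C$ denote positive constants that may change from line to line. They depend on $\alpha,\mu,t$, but not on $f,g,K,\varepsilon$ or the dimension.

### 4.1 Global convergence

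Put

$$\eta^k=e^k-e^{k+1},\qquad z^k=\widetilde u^k-\widetilde u^{k+1}=Me^k-\eta^k=e^{k+1}+Ne^k.\tag{4.1}$$

Proximal operators are nonexpansive, so $e^k$ is a $C$-Lipschitz function of $u^k$. With (2.1) this gives

$$\|\eta^k\|+\|z^k\|\le C\|e^k\|.\tag{4.2}$$

The next lemma extends the estimate in the proof of [1, Lemma 3.3] beyond (1.3). Combining inequalities between several iterates is an idea used in [10], and for CP-PPA in [2].

**Lemma 4.1** *Under Condition (A), there are numbers $W_k$ such that*

$$0\le W_k\le C\|e^k\|^2,\qquad W_k-W_{k+1}\ge\|\eta^k\|^2.$$

*Proof.* We have $e_x^k-K^\top y^k\in\partial f(\widetilde x^k)$. The difference of these subgradients at $k$ and $k+1$ is

$$m^k=\eta_x^k-K^\top(e_y^k+bKe_x^k).$$

Let $\beta_k=\langle m^k,z_x^k\rangle$. Monotonicity of $\partial f$ and of $\partial g$ gives

$$0\le\beta_k\le\langle Q\eta^k,z^k\rangle.\tag{4.3}$$

Monotonicity of $\partial f$ between the indices $k$ and $k+2$ gives $\langle m^k+m^{k+1},z_x^k+z_x^{k+1}\rangle\ge0$. Equivalently,

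$$\langle m^k-m^{k+1},z_x^k-z_x^{k+1}\rangle\le2\beta_k+2\beta_{k+1}.$$

The left side is the inner product multiplying $2\kappa$ in $\Psi(\eta_x^k,\eta_x^{k+1},\eta_y^k)$. Apply (2.2) with $v=Me^k$ and $e=\eta^k$. Using (4.3) and $\kappa\le1/4$, we obtain

$$\Psi(\eta_x^k,\eta_x^{k+1},\eta_y^k)\le\|Me^k\|_H^2-\|Me^{k+1}\|_H^2-\beta_k+\beta_{k+1}.\tag{4.4}$$

We next bound $\Psi$ from below. Let $\Psi_s$ be its scalar version at the singular value $s$. By Condition (A) and compactness, there is a $c>0$, independent of $s$, such that $\Psi_s-c(X^2+Y^2)$ is positive at every nonzero point with $X^2=X'^2$.

Finsler's lemma [6] states that a real quadratic form which is positive on the nonzero zeros of a second form becomes positive definite after subtracting a suitable multiple of that form. Thus

$$\Psi_s\ge c(X^2+Y^2)+\vartheta_s(X^2-X'^2)$$

for some real $\vartheta_s$. Evaluating at $(1,0,0)$ and $(0,1,0)$ shows that $|\vartheta_s|\le C$. Let $\Theta$ be the diagonal operator with entries $\vartheta_s$ in the singular basis of $\mathcal X$, and define

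$$cW_k=\|Me^k\|_H^2-\beta_k-\langle\eta_x^k,\Theta\eta_x^k\rangle.$$

Then (4.4) gives $W_k-W_{k+1}\ge\|\eta^k\|^2$, and (4.2) gives $|W_k|\le C\|e^k\|^2$.

It remains to prove $W_k\ge0$. As the starting point is arbitrary, it suffices to take $k=0$. Add to $f$ the indicator of a closed ball containing $\widetilde x^0,\widetilde x^1$, and to $g$ that of a closed ball containing $\widetilde y^0,\widetilde y^1$. This leaves $e^0$ and $e^1$, and hence $W_0$, unchanged.

For the modified problem $\{z^k\}$ is bounded. Since $e^{k+1}=z^k-Ne^k$ and $\|N^2\|\le abt<1$, the sequence $\{e^k\}$ is bounded too. So $\{W_k\}$ is bounded and nonincreasing, which forces $\eta^k\to0$. By (4.3), also $\beta_k\to0$. Therefore

$$cW_0\ge\lim_{k\to\infty}cW_k=\lim_{k\to\infty}\|Me^k\|_H^2\ge0.\qquad\square$$

**Lemma 4.2** *Under Condition (A), there is a constant $C_0$, depending only on $\alpha,\mu,t$, with the following property. For $u^*\in\Omega^*$, $\delta\in(0,1]$ and $\lambda\in[0,1]$, the quantity $V_k=\|u^k-u^*\|_H^2+(C_0/\delta)W_k$ satisfies*

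$$V_k-V_{k+1}\ge2\langle d^k,\widetilde u^k-u^*\rangle+\langle e^k,(G-\lambda M^\top SM)e^k\rangle-\delta\|e^k\|^2.\tag{4.5}$$

*Moreover, $\{u^k\}$ and $\{\widetilde u^k\}$ converge to the same saddle point.*

*Proof.* Lemma 2.1 gives $|\langle z^k,Sz^k\rangle|\le2\|Q\eta^k\|\|z^k\|$. Since $Me^k=z^k+\eta^k$, it follows from (4.2) that

$$|\langle Me^k,SMe^k\rangle|\le C\|\eta^k\|\|e^k\|\le\delta\|e^k\|^2+(C_0/\delta)\|\eta^k\|^2.$$

Combine this with Lemma 4.1, and with (2.2) for $v=u^k-u^*$ and $e=e^k$. This proves (4.5).

Now take $\lambda=\kappa$ and a sufficiently small fixed $\delta$. The blocks $G_+(s)$ are uniformly positive definite, so

$$V_k-V_{k+1}\ge2\langle d^k,\widetilde u^k-u^*\rangle+c\|e^k\|^2\ge c\|e^k\|^2.\tag{4.6}$$

Hence $\{u^k\}$ is bounded, $e^k\to0$ and $W_k\to0$. It follows that $\|u^k-u^*\|_H$ converges for every $u^*\in\Omega^*$. By (2.1) and the closedness of the graph of $\mathcal A$, every cluster point is a saddle point. Taking one as $u^*$ proves convergence. □

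### 4.2 Exact linear rates

Upper bounds for $(\alpha,\mu)=(0,1)$ carry over to $\alpha=1$, with $\tau$ and $\sigma$ exchanged. Indeed, let $(x^k,y^k)$ be generated with $\alpha=1$. Direct substitution shows that

$$\big(y^k+\sigma K(x^{k+1}-x^k),\ x^{k+1}\big)$$

follows (1.2) with $(\alpha,\mu)=(0,1)$, data $(g,f,-K^\top)$ and stepsizes $(\sigma,\tau)$. The point $(x^{k+1},y^{k+1})$ is the image of this state under a Lipschitz map that sends saddle points to saddle points. Both problem classes are invariant under the exchange.

**Theorem 4.1** *Suppose that $\pi$ satisfies Condition (A), in particular (1.3), or that $\pi$ is CP-PPA with $t<4/3$. Then*

$$\varrho(\pi,\mathcal S_\varepsilon)=1-\varepsilon\min\{\tau/h,\sigma\}+O(\varepsilon^2).$$

*Proof.* The lower bound is Theorem 3.1. CP-PPA has $h=1$, so by Proposition 2.2(ii) and the preceding observation we may assume Condition (A).

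In scaled variables, $f$ and $g$ are strongly convex with moduli $\tau\varepsilon$ and $\sigma\varepsilon$. Put

$$\gamma=\varepsilon\min\{\tau/h,\sigma\},\qquad v=\widetilde u^k-u^*,\qquad\mathcal E=h\|v_x\|^2+\|v_y\|^2\ge\|v\|^2.$$

Then $\langle d^k,v\rangle\ge\gamma\mathcal E$, and (4.6) gives

$$V_k-V_{k+1}\ge2\gamma\mathcal E+c\|e^k\|^2.\tag{4.7}$$

By Proposition 2.1 and Lemma 2.1,

$$\|v\|_H^2\le\mathcal E+|\langle v,Sv\rangle|\le\mathcal E+2\|d^k\|\|v\|.$$

Since $u^k-u^*=v+e^k$ and $W_k\le C\|e^k\|^2$, there is a constant $C_1$ such that, for all $\nu\in(0,1]$,

$$V_k\le\mathcal E+C\|e^k\|\sqrt{\mathcal E}+C\|e^k\|^2\le(1+\nu)\mathcal E+(C_1/\nu)\|e^k\|^2.$$

For small $\varepsilon$ we may take $\nu=2C_1\gamma/c$, with $c$ from (4.7). Then

$$V_{k+1}\le\Big(1-\frac{2\gamma}{1+\nu}\Big)V_k=\big(1-2\gamma+O(\varepsilon^2)\big)V_k.$$

As $V_k\ge\|u^k-u^*\|_H^2$, taking square roots completes the proof. □

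**Theorem 4.2** *For CP-PPA with $\tau=\sigma$ and $t<4/3$,*

$$\varrho(\pi,\mathcal C_\varepsilon)=1-\tfrac12t\varepsilon^2+O(\varepsilon^3).$$

*Proof.* Here $\Gamma=t$, so the lower bound is (3.4). For the upper bound we may take $(\alpha,\mu)=(0,1)$, and Condition (A) holds. In this case

$$Q=M,\qquad H=\mathbf I,\qquad G-M^\top SM=M^\top M,\qquad\|e^k\|\le C\|d^k\|.$$

Put $U_k=\operatorname{dist}^2(u^k,\Omega^*)+(C_0/\varepsilon)W_k$. Apply (4.5) with $\lambda=1$, $\delta=\varepsilon$ and the saddle point nearest to $u^k$. This gives

$$U_k-U_{k+1}\ge(1-C\varepsilon)\|d^k\|^2.$$

By Lemma 4.2, (1.4) applies at $\widetilde u^k$ for all large $k$. Because $\tau=\sigma$, in scaled variables it yields $\sqrt t\,\varepsilon\operatorname{dist}(\widetilde u^k,\Omega^*)\le\|d^k\|$. Hence

$$U_k\le(1+\varepsilon)\operatorname{dist}^2(\widetilde u^k,\Omega^*)+\frac C\varepsilon\|d^k\|^2\le\frac{1+C\varepsilon}{t\varepsilon^2}\|d^k\|^2.$$

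For small $\varepsilon$ and all large $k$, the last two displays give $U_{k+1}\le(1-t\varepsilon^2+C\varepsilon^3)U_k$. □

## 5 Optimal parameters and comparison with CP-PPA

The infima in this section run over all $\alpha,\mu\in[0,1]$ and $\tau,\sigma>0$. No stepsize condition is imposed, and the parameters may depend on $\varepsilon$.

**Theorem 5.1** *We have*

$$\inf_\pi\varrho(\pi,\mathcal C_\varepsilon)=1-\big(\tfrac23+o(1)\big)\varepsilon^2.$$

*CP-PPA approaches the constant $2/3$ with $\tau=\sigma$ and $t\uparrow4/3$. For every other fixed pair $(\alpha,\mu)$ there is a $c_0<2/3$ such that $\inf_{\tau,\sigma}\varrho(\pi,\mathcal C_\varepsilon)\ge1-c_0\varepsilon^2$ for all small $\varepsilon$.*

*Proof.* Theorem 4.2 gives the upper bound.

For the lower bound, first let $t\le1$. The scalar problem $f=g=0$, $K=\varepsilon$ gives $\varrho^2\ge\phi_{11}(0)\ge1-\varepsilon^2$. By Theorem 3.2, it remains to consider the compact set of $(\alpha,\mu,t)$ with $t\ge1$ that satisfy (3.3). There (3.4) is uniform, and $\Gamma\le4/3$ by (3.5). This proves the formula.

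By (3.5), the equality $\Gamma=4/3$ forces $t=4/3$ and $ab=\alpha a=0$. Then $a(1-a)=0$. The case $a=1$ is CP-PPA. If $a=0$, then

$$\Gamma_2=t\Big(1-\frac{b^2t^2}{(1+bt)^2}\Big),$$

so $b=0$, which is CP-PPA again. For any other pair $(\alpha,\mu)$, continuity and compactness give $\max_t\Gamma<4/3$. □

**Theorem 5.2** *Let $\lambda_*=(5-\sqrt5)/2$. Then*

$$\inf_\pi\varrho(\pi,\mathcal S_\varepsilon)=1-\big(\sqrt{\lambda_*}+o(1)\big)\varepsilon.$$

*The constant is approached with $\alpha=0$, $\mu=\mu_*$, $\tau=h\sigma$ and $t\uparrow t_*$. If the infimum is restricted to CP-PPA, the same formula holds with $4/3$ in place of $\lambda_*$.*

*Proof.* At $(\alpha,\mu,t)=(0,\mu_*,t_*)$ we have

$$\frac th=\frac{t+abt^2}{1+bt}=\frac{3\sqrt5-5}{\sqrt5-1}=\lambda_*.$$

Proposition 2.2 and Theorem 4.1 therefore give both upper bounds.

For the lower bounds, we first show that competitive parameters remain bounded. We may assume $\varrho(\pi,\mathcal S_\varepsilon)<1/(1+\varepsilon)$, since both claimed constants exceed $1$. The example with $K=0$ in Theorem 3.1 then gives $\tau,\sigma>1$. Hence $P=\tau\varepsilon$ and $R=\sigma\varepsilon$ are at most $t\varepsilon$, and $PR=t\varepsilon^2$.

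Apply Lemma 3.1 with $K=1$ to three problems in $\mathcal S_\varepsilon$, all of which must have their roots in the open unit disc. For $p=q=0$, the product of the roots gives $abt<1$. For $p=0$ and $q=1/(1+R)$, it gives $\alpha at<1+R$. For $p=1/(1+P)$ and $q=1/(1+R)$, positivity of (3.1) at $-1$ gives

$$\begin{aligned}0&<4-3t+abt^2+2R(1-bt)+2P(1+\alpha at)+PR(1+abt)\\&\le4-3t+abt^2+10t\varepsilon.\end{aligned}$$

In particular $(2-10\varepsilon)t<4$. So the parameters stay bounded as $\varepsilon\to0$, and all their limit points satisfy (3.3). In view of Theorem 3.1 and $\min\{\tau/h,\sigma\}\le\sqrt{t/h}$, it suffices to bound $t/h$ under (3.3).

For CP-PPA we have $h=1$, and (3.3) says $t\le4/3$. In general, put $B=bt\in[0,2]$. Since $a\le1-b$, we have $abt^2\le B(t-B)$. Then (3.3) gives $t\le(4-B^2)/(3-B)$, and

$$\frac th\le t-\frac{B^2}{1+B}\le\frac{4(1+B-B^2)}{(3-B)(1+B)}=\lambda_*-\frac{(4-\lambda_*)(B-\sqrt5+2)^2}{(3-B)(1+B)}\le\lambda_*.\qquad\square$$

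The largest worst-case speedup over CP-PPA on $\mathcal S_\varepsilon$ therefore tends to $\sqrt{3\lambda_*/4}=1.018\ldots$

## 6 More extensions

### 6.1 Extension to adaptive parameters

The adaptive method [1, Algorithm 5.1] adjusts $\tau_k/\sigma_k$ and keeps $\tau_k\sigma_k$ fixed. The next bound covers every such rule, without any summability assumption.

**Proposition 6.1** *Let $\bar t\varepsilon^2\le1$. There are a problem in $\mathcal C_\varepsilon$ and a starting point outside $\Omega^*$ such that*

$$\operatorname{dist}^2(u^k,\Omega^*)\ge(1-\bar t\varepsilon^2)^k\operatorname{dist}^2(u^0,\Omega^*)\quad\text{for all }k,$$

*for every parameter sequence with $\alpha_k,\mu_k\in[0,1]$ and $\tau_k\sigma_k\le\bar t$. The parameters may depend on the iterates.*

*Proof.* Take $f=g=0$ on $\mathbb R^2$, $K=\varepsilon\mathbf I$, $x^0=(1,0)$ and $y^0=(0,1)$. Let $F_k$ be the matrix with rows $x^k$ and $y^k$. Each iteration multiplies $F_k$ from the left by the iteration matrix of the scalar problem. By Lemma 3.1, that matrix has determinant at least $1-\bar t\varepsilon^2$. Hence

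$$\|u^k\|^2\ge2\det F_k\ge2(1-\bar t\varepsilon^2)^k.$$

Since $\Omega^*=\{0\}$ and $\|u^0\|^2=2$, the claim follows. □

Appending a decoupled block with $K=1$, started at its saddle point, makes $L=1$ exactly. For the default choice in [1] we may take $\bar t=6\sqrt3-9$. No stepsize balancing rule can then improve the optimal constant of Theorem 5.1 by more than $4.5\%$.

### 6.2 Extension to the ergodic gap

Let $(x_T;y_T)=\frac1T\sum_{k=0}^{T-1}\widetilde u^k$. Let $\mathcal G_T(\pi)$ be the supremum of $\mathcal L(x_T,y)-\mathcal L(x,y_T)$ over all problems with $\|K\|\le1$, all starting points, and all $x\in\operatorname{dom}f$, $y\in\operatorname{dom}g$ with $\|x-x^0\|\le1$ and $\|y-y^0\|\le1$.

**Proposition 6.2** *For every $T\ge1$ we have $\inf_\pi\mathcal G_T(\pi)=1/T$. The infimum is approached with $(\alpha,\mu)=(0,1)$ and $\tau=\sigma\uparrow1$.*

*Proof.* For $(\alpha,\mu)=(0,1)$ and $t<1$, the known ergodic estimate ([4, Theorem 1], [1, Theorem 3.2]) is

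$$\mathcal L(x_T,y)-\mathcal L(x,y_T)\le\frac1{2T}\Big(\frac{\|x-x^0\|^2}\tau+\frac{\|y-y^0\|^2}\sigma\Big).$$

This gives the upper bound.

For arbitrary $\pi$, take $K=1$, $g=\iota_{\{0\}}$, $f(x)=\frac{1+\tau}{2\tau}x+\iota_{[0,\infty)}(x)$ and $u^0=(1;-1)$. Then $\widetilde x^0=(1+\tau)/2$, and $\widetilde x^k\ge0$ for all $k$. The gap at the saddle point $(0;0)$ is

$$f(x_T)\ge\frac{(1+\tau)^2}{4\tau T}\ge\frac1T.\qquad\square$$

This example relies on the first predictor, so it does not apply to averages that discard initial iterates.

## References

[1] J. Bai, Y. Chen, X. Yu, H. Zhang, *Generalized asymmetric forward-backward-adjoint algorithms for convex-concave saddle-point problem*.

[2] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle-Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, (2023).

[3] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan, X. Wang, *The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014), pp. 63–79.

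[4] A. Chambolle, T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[5] C. Dirren, M. Bianchi, P. Grontas, J. Lygeros, F. Dörfler, *Contractivity and linear convergence in bilinear saddle-point problems: an operator-theoretic approach*, arXiv:2410.14592, (2024).

[6] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1937), pp. 188–192.

[7] B. He, F. Ma, S. Xu, X. Yuan, *A generalized primal-dual algorithm with improved convergence condition for saddle point problems*, SIAM J. Imaging Sci., 15 (2022), pp. 1157–1183.

[8] X. Jiang, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035, (2026).

[9] P. Latafat, P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl., 68 (2017), pp. 57–93.

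[10] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[11] Y. Li, M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139, (2022).

[12] H. Lu, J. Yang, *On the infimal sub-differential size of primal-dual hybrid gradient method and beyond*, arXiv:2206.12061, (2022).
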